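\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A globalized semismooth Newton method for $\ell_1$-penalized minimization with a uniform quadratic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Newton methods for a smooth convex functional with an $\ell_1$-penalty. Hans and Raasch proved global convergence of a modified B-semismooth Newton method in finite dimensions, and eventual quadratic convergence under strict complementarity. The onset of the quadratic phase was not bounded. We globalize the same Newton step differently and prove, in $\ell_2$, that accuracy $\varepsilon$ is reached after $N+\lceil\log_2\log_2(1/\varepsilon)\rceil$ finite linear systems, all inner iterations included. The number $N$ does not depend on how close the solution lies to a kink. For least squares, the exact minimizer is found after $O(s^{5/4}\log\chi+s\log^2\chi)$ systems, where $s$ counts the nearly active indices and $\chi$ bounds the scaled data and a restricted condition number. Neither uniform convexity, compact level sets nor strict complementarity is required. On an example in $\mathbb R^n$, the method needs $O(\log^2n)$ systems, whereas that of Hans and Raasch needs at least $n-1$ iterations.
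\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:min}
\min_{u\in\ell_2}\ J(u):=g(u)+\sum_k w_k|u_k|
\end{equation}
with a smooth convex functional $g$ and weights $w_k\ge w_0>0$. The index set may be $\mathbb N$ or $\{1,\dots,n\}$. Sparse Tikhonov regularization, where $g(u)=\frac12\|Ku-f\|^2$, and penalized robust regression are typical instances. With the soft thresholding operator $S_w$, the minimizers are the zeros of $u-S_{\gamma w}(u-\gamma\nabla g(u))$ for any $\gamma>0$. If $\|\nabla^2g\|\le L$, we take $\gamma=1/L$, measure $u$ in units of $w_0/L$ and $J$ in units of $w_0^2/L$. Then $L=w_0=\gamma=1$, and the equation becomes
\begin{equation}\label{eq:F}
F(u):=u-S_w(z(u))=0,\qquad z(u):=u-\nabla g(u).
\end{equation}

Local semismooth Newton methods for \eqref{eq:F} go back to \cite{GL,Muoi}. Following Pang \cite{Pang}, Hans and Raasch \cite{HR} constructed a damped method, \texttt{modBSSN}, which solves a complementarity problem in each iteration. It converges globally in $\mathbb R^n$ if $\nabla^2g$ is Lipschitz, bounded and uniformly positive definite and $\|F\|$ has compact level sets. If also $g\in C^3$ and the solution is strictly complementary, it eventually takes full steps and converges quadratically \cite[Theorems 12--14]{HR}.

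Other globalizations use filters \cite{MU}, the forward-backward envelope \cite{KMPT} or the normal map \cite{ZOM}. Recently, Nghia, Vo and Vu \cite{NVV} proved global and locally quadratic convergence without strict complementarity, with a quadratic program as subproblem. Deng \cite{Deng} obtained a global linear rate under quadratic growth, and finite termination for least squares under a rank condition. These statements on fast convergence are asymptotic. The difficulty in making them quantitative lies in the \emph{margins}
\[
\zeta_k^*:=|z_k(u^*)|-w_k
\]
of the minimizer $u^*$. A semismooth Newton step is guaranteed to use a correct active set only when the error is below the smallest nonzero $|\zeta^*_k|$. This number can be arbitrarily small, however well conditioned the problem is.

Bounds that avoid the margins are known for other methods. Proximal Newton methods need $O(\log\log(1/\varepsilon))$ iterations \cite{TKC}, but each iteration is itself a problem of type \eqref{eq:min}. Short-step interior-point methods solve a quadratic problem with $O(\sqrt n\log(1/\varepsilon))$ linear systems \cite{Nes}. For basis pursuit under a null space property, reweighted least squares needs $O(n\log(1/\varepsilon))$ systems \cite{KVS}. The scheme of Tardos \cite{Tar}, extended to quadratic programs in \cite{GS}, reaches the exact solution by settling one index per approximate solve. With short-step path following, this amounts to about $n^{3/2}$ systems, times a logarithmic condition measure, for each quadratic problem.

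We prove a bound of the form $N+\log_2\log_2(1/\varepsilon)$ on the total number of linear systems for the nonlinear problem \eqref{eq:min}, see Theorem \ref{th:main}. The margins do not enter. The dimension is replaced by a sparsity parameter $s$, and the exponent $3/2$ drops to $5/4$. We know of no earlier bound of this form for a semismooth Newton method. Section \ref{sec:ex} shows that \texttt{modBSSN} does not satisfy it, so a different globalization is necessary.

Several ingredients are borrowed. Charging slow iterations to individual indices is the idea of \cite{Tar,VY}, and locating uncertain indices by an error bound is that of \cite{FFK}. Doubling the weights of violated constraints is due to Clarkson \cite{Cl}. Our smoothing is of the kind used in reweighted least squares \cite{DDFG,EV}. The smaller exponent comes from a procedure whose cost is polynomial only in the number of margins comparable to the current residual (Lemma \ref{lem:S}). Its potential is modeled on boosting \cite{FS}, and its weight increases on weighted central paths \cite{Ma}.

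We fix a finitely supported starting vector $u^{(0)}$ and a minimizer $u^*$, and set
\[
R:=J(u^{(0)}),\qquad \cS:=\{k:|(\nabla g(u^*))_k|>w_k/2\},\qquad s:=|\cS|.
\]
The set $\cS$ contains the support of $u^*$. We exclude the trivial case $R=0$.

\begin{assumption}\label{ass}
\begin{enumerate}[label=(A\arabic*)]
\item The functional $g\ge0$ is convex and twice continuously differentiable, $\|\nabla^2g(u)\|\le1$ for all $u$, and $w_k\ge1$.
\item There is $\kappa\ge1$ with $\nabla^2g(v)\preceq\kappa\nabla^2g(u)$ whenever $J(u),J(v)\le2R$.
\item The Hessian is Lipschitz with constant $M$, and $\nabla^2g(u^*)_{\cS,\cS}\succeq cI$ for some $c>0$.
\end{enumerate}
\end{assumption}

Condition (A1) alone gives the existence of $u^*$ and will suffice for global convergence. Condition (A2) is the Hessian stability of \cite{KSJ}. It measures nonlinearity only, since $\kappa=1$ for every quadratic $g$. After normalization, Assumption \ref{ass} follows from the hypotheses of \cite{HR}. It also holds for least squares with any bounded injective $K$ on $\ell_2$, and for the robust regression example of \cite{HR}, which the theory there does not cover.

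The method has one parameter $\chi\ge16$. For the quantitative statements we require
\begin{equation}\label{eq:chi}
\chi\ge\max\{16,\ 8R,\ \kappa,\ M,\ 1/c\}.
\end{equation}
Only $\log\chi$ enters the count, so a crude upper bound is enough.

Section \ref{sec:method} describes the method and shows that its steps are well defined. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:ex} two worst-case examples. Throughout, $\|\cdot\|$ is the $\ell_2$-norm and $O(\cdot)$ hides absolute constants.

\section{A safeguarded Newton method and its feasibility}\label{sec:method}

By a \emph{linear system} we mean a finite symmetric positive definite system with at most two right-hand sides. Up to diagonal scaling, its matrix will always be a principal submatrix of a Hessian plus a nonnegative diagonal. We write
\[
e(u):=J(u)-J(u^*),\qquad B(v,u):=g(v)-g(u)-\ip{\nabla g(u)}{v-u},
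\]
and first collect some standard facts.

\begin{lemma}\label{lem:basic}
Under (A1), $z$ is nonexpansive, $F$ is $2$-Lipschitz, $\|\nabla g\|^2\le2g$ and $s\le8R$. Moreover,
\begin{gather}
e(u)\ge B(u,u^*)+\tfrac12\sum_{k\notin\cS}w_k|u_k|,\label{eq:gap}\\
\|F(u)\|^2\le2e(u),\qquad e(v)\le\|F(u)\|\,\|v-u^*\|\quad\text{for }v=u-F(u).\label{eq:res}
\end{gather}
\end{lemma}
\begin{proof}
The Lipschitz bounds follow from $0\preceq\nabla^2g\preceq I$. Next, $0\le g(z(u))\le g(u)-\frac12\|\nabla g(u)\|^2$, whence $s/4\le2g(u^*)\le2R$. Optimality of $u^*$ gives
\[
e(u)=B(u,u^*)+\sum_k\big(w_k|u_k|+(\nabla g(u^*))_ku_k\big)
\]
with nonnegative summands, which implies \eqref{eq:gap}. For \eqref{eq:res}, use the descent inequality $J(v)\le J(u)-\frac12\|u-v\|^2$ and the inclusion $z(u)-z(v)\in\partial J(v)$.
\end{proof}

\subsection{The Newton step and two local procedures}\label{sec:local}

Let $u$ be given with $r:=\|F(u)\|>0$. Put $H:=\nabla^2g(u)$, $\zeta_k:=|z_k(u)|-w_k$ and $\sigma_k:=\operatorname{sgn}z_k(u)$. The full semismooth Newton step of \cite{GL,Muoi} leads to the \emph{Newton point} $v$ defined by
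\begin{equation}\label{eq:ssn}
v_k=0\ \text{ if }\zeta_k\le0,\qquad w_k+\sigma_k\big(\nabla g(u)+H(v-u)\big)_k=0\ \text{ if }\zeta_k>0.
\end{equation}
Only finitely many $\zeta_k$ are positive, because $z(u)\in\ell_2$.

The step can fail when the signs of small $\zeta_k$ are wrong. We therefore set
\[
\tau:=\chi^2r,\qquad \cU:=\{k:\zeta_k\ge-\tau\},\qquad \cN:=\{k:|\zeta_k|\le\tau\},\qquad \nu:=|\cN|.
\]
These sets are finite if $\tau<1/4$. A vector $x\in\mathbb R^{\cU}$ represents the point $v(x)$ with entries $\sigma_kx_k$ on $\cU$ and $0$ elsewhere. Define $y(x)=Ax+b\in\mathbb R^{\cU}$ by
\[
y_k(x):=w_k+\sigma_k\big(\nabla g(u)+H(v(x)-u)\big)_k,\qquad A=(\sigma_k\sigma_lH_{kl})_{k,l\in\cU}.
\]
For $\cU\setminus\cN\subset\cB\subset\cU$, let $x^{\cB}$ solve $y_{\cB}(x)=0$, $x_{\cU\setminus\cB}=0$. The Newton point corresponds to $\cB=\{k:\zeta_k>0\}$.

We call the following two procedures \emph{applicable} if $\tau<1/4$, $\nu\ge1$ and $A$ is positive definite. To \emph{offer} $x$ means to propose $v(x)$ as the next iterate.

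\medskip\noindent\textbf{Procedure S (scaling).} For $h=1,2,4,\dots$, perform the following run. Set $X_k=Y_k=1$ for $k\in\cN$, and repeat steps 1 and 2 a total of $\lceil144h^2\log\chi\rceil$ times.
\begin{enumerate}
\item Find $x$ and the largest $\theta$ such that $y=y(x)$ satisfies
\begin{equation}\label{eq:S}
y_{\cU\setminus\cN}=0,\qquad \frac{x_k}{X_k}+\frac{y_k}{Y_k}=2\theta\quad(k\in\cN),\qquad \ip xy=0.
\end{equation}
Offer $x$. If $\theta=0$, skip step 2.
\item For $k\in\cN$, let $\rho_k:=x_k/(\theta X_k)-1$, and let $a_k$ be the projection of $\rho_k/(8h)$ onto $[-1,1]$. Multiply $X_k$ by $1+a_k+a_k^2$ and $Y_k$ by $1-a_k+a_k^2$.
\end{enumerate}
At the end of the run, offer $x^{\cB}$ for $\cB=(\cU\setminus\cN)\cup\{k\in\cN:X_k>Y_k\}$.

\medskip
The numbers $X_k,Y_k$ stay positive. The first two conditions in \eqref{eq:S} form one linear system, with solution $x=x^0+\theta x^1$ and $x^1\ne0$. Hence $\ip xy$ is a quadratic polynomial in $\theta$ with leading coefficient $\ip{x^1}{Ax^1}>0$ and constant term $-\sum_{\cN}(x_k^0)^2Y_k/X_k\le0$. Its largest root exists and is nonnegative. If this root is zero, then $x_{\cN}=0$ and $y=0$.

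\medskip\noindent\textbf{Procedure P (path following).} Let
\[
f_t(x):=t\big(\tfrac12\ip{Ax}x+\ip bx\big)+\beta(x),\qquad \beta(x):=-\sum_{k\in\cN}\big(\log x_k+\log(2\tau-x_k)\big).
\]
Start with $t=\chi^{-7}r^{-2}$ and the vector $x$ with $x_k=\tau$ on $\cN$ and $y_{\cU\setminus\cN}(x)=0$. In each step, multiply $t$ by $1+1/(8\sqrt\nu)$, take a full Newton step for $f_t$ and offer the result. Stop if it lies outside the domain of $\beta$.

\subsection{A global procedure and its feasibility}\label{sec:G}

Here and in Section \ref{sec:convG}, we use $w_ku_k$ as the $k$th variable. This preserves (A1), (A2), $\cS$ and the values of $J$, and it makes all weights equal to $1$.

A \emph{level} has as input a finitely supported $\bar v$ with $J(\bar v)\le R$, a number $\Delta\in(0,R]$ and an integer $m\ge1$. Put $\mu:=\Delta/(8m)$ and
\[
\Psi(v,\eta):=g(v)+\sum_k\varphi(q_k),\qquad q_k:=\sqrt{v_k^2+\eta_k^2},\qquad \varphi(q):=q-\frac\mu8\log\Big(1+\frac q\mu\Big).
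\]
The function $\varphi$ is convex with $7/8\le\varphi'\le1$. Thus $\Psi$ is convex in $v$, and $\Psi\ge\frac78J(v)$.

The level starts from $v=\bar v$ and $\eta=0$. In each step, let $H:=\nabla^2g(v)$ and $\cW:=\{k:q_k>0\}$, and define on $\cW$
\[
p_k:=\varphi'(q_k)\frac{v_k}{q_k},\qquad D_k:=\frac{\mu}{q_k(\mu+q_k)}.
\]
Compute the vector $d$, supported in $\cW$, from
\[
(H_{\cW,\cW}+\operatorname{diag}D)\,d_{\cW}=-(\nabla g(v))_{\cW}-p.
\]
Set $\lambda^2:=\ip{Hd}d+\sum_{\cW}D_kd_k^2$ and $\xi:=-\nabla g(v)-Hd$, so that $\xi_k=p_k+D_kd_k$ on $\cW$. There are two kinds of steps.
\begin{itemize}
\item \emph{Descent step}, if $\lambda^2>\mu/128$. Replace $v$ by $v+td$, with the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eq:armijo}
\Psi(v+td,\eta)\le\Psi(v,\eta)-t\lambda^2/2.
\end{equation}
\item \emph{Reweighting step}, otherwise. For each $k$ in the finite set $\cV:=\{k:|\xi_k|>1\}$, replace $\eta_k$ by $\min\{\mu,\,2\eta_k+\mu/|\cV|\}$.
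\end{itemize}
The level ends after $m$ reweighting steps, or as soon as $\Psi<J(\bar v)-2\Delta$. It returns its iterate with the least value of $J$, the input $\bar v$ included.

\medskip\noindent\textbf{Procedure G (global).} For $m=1,2,4,\dots$, perform a \emph{sweep} of $\lceil20\log_2(\chi m)\rceil$ levels $i=0,1,\dots$ with $\Delta=2^{-i}R$. Level $0$ starts from $u^{(0)}$, and each later level from the output of its predecessor. After every step, offer the point with the least value of $J$ found so far.

\begin{lemma}\label{lem:rew}
A reweighting step increases $\|\eta\|_1$ and $\Psi$ by at most $2\mu$. Throughout a level, $\Psi\le5R/4$, $J(v)\le2R$ and $q_k\le2R$. No index belongs to $\cV$ more than $\ell:=1+\log_2(1+3R)$ times in one level.
\end{lemma}
\begin{proof}
For $k\in\cV\cap\cW$, we have
\[
1<|\xi_k|\le1-\frac{\mu}{8(\mu+q_k)}+\frac{\mu|d_k|}{q_k(\mu+q_k)}.
\]
Hence $|d_k|>q_k/8$ and $D_kd_k^2>\frac\mu{64}\,q_k/(\mu+q_k)$. From $\lambda^2\le\mu/128$ we get $\sum_{\cV}q_k/(\mu+q_k)<1/2$. Subadditivity of $q\mapsto q/(\mu+q)$ then gives $\sum_{\cV}\eta_k\le\sum_{\cV}q_k<\mu$. This proves the first claim. It follows that $\Psi\le J(\bar v)+2m\mu\le5R/4$, which implies the bounds on $J$ and $q_k$.

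Finally, $|\cV|\le\|\xi\|^2\le(\sqrt{2g(v)}+\lambda)^2\le3R$. After $j$ occurrences of $k$ in $\cV$, we therefore have $\eta_k\ge\mu\min\{1,(2^j-1)/(3R)\}$. A further occurrence requires $\eta_k<\mu$.
\end{proof}

\begin{lemma}\label{lem:desc}
Under (A1), every level is finite. Under (A1) and (A2), it has $O(\kappa m)$ steps.
\end{lemma}
\begin{proof}
Fix $k\in\cW$, and let $q(a):=\sqrt{a^2+\eta_k^2}$ and $\psi:=\varphi\circ q$. We claim that
\begin{equation}\label{eq:rem}
\psi(v_k+\delta)-\psi(v_k)-p_k\delta\le4D_k\delta^2\qquad\text{if }D_k\delta^2\le\mu/6.
\end{equation}
Let first $q_k\le2\mu$. The function $\psi-\frac78q$ has the derivative $a/(8(\mu+q(a)))$, which is $1/(8\mu)$-Lipschitz. Moreover, $q(v_k+\delta)\le q_k+v_k\delta/q_k+\delta^2/(2q_k)$. So the left side of \eqref{eq:rem} is at most $\delta^2/q_k\le3D_k\delta^2$.

If $q_k>2\mu$, then $D_k\ge2\mu/(3q_k^2)$ and thus $|\delta|\le q_k/2$. Between $v_k$ and $v_k+\delta$, we have $q\ge q_k/2>\mu\ge\eta_k$, and therefore $\psi''\le\mu/(8q^2)+\eta_k^2/q^3\le8D_k$. This proves \eqref{eq:rem}.

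In a descent step, the derivative of $\Psi$ along $d$ is $-\lambda^2$. Since $\Psi$ is convex and nonnegative, \eqref{eq:armijo} holds exactly on an interval $[0,\bar t\,]$ with $0<\bar t<\infty$, with equality at $\bar t$. In particular, $J(v+\bar td)\le2R$. Under (A2), this gives $B(v+\bar td,v)\le\kappa\bar t^{\,2}\lambda^2/2$. Without (A2), the same bound holds with $1+6R^2/\mu$ in place of $\kappa$, because $1/D_k\le6R^2/\mu$.

If $\bar t^{\,2}\lambda^2\le\mu/6$, then \eqref{eq:rem} yields $\bar t\lambda^2/2\le4\kappa\bar t^{\,2}\lambda^2$. Hence
\[
\bar t\ge\min\big\{1/(8\kappa),\ \sqrt{\mu/6}/\lambda\big\}.
\]
As $t\ge\min\{1,\bar t/2\}$, the step lowers $\Psi$ by at least $\mu/(4096\kappa)$. By Lemma \ref{lem:rew} and the stopping rule, the descent steps before the last step of the level lower $\Psi$ by at most $2\Delta+2m\mu=18m\mu$ in total.
\end{proof}

\subsection{The hybrid method}

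As in \cite{MU}, the Newton point is tried first, and a safeguard acts only if it is rejected.

\begin{algo}\label{alg}
Choose $\chi\ge16$ and initialize Procedure G. For $j=0,1,\dots$, stop if $F(u^{(j)})=0$. Otherwise, call a point $v$ \emph{acceptable} if $\|F(v)\|\le\|F(u^{(j)})\|/\chi$, and proceed as follows.
\begin{enumerate}
\item If \eqref{eq:ssn} is uniquely solvable at $u^{(j)}$ and the Newton point is acceptable, take it as $u^{(j+1)}$.
\item If not, start Procedures S and P at $u^{(j)}$, provided they are applicable, and resume Procedure G. Work in rounds, advancing each running procedure by one linear system per round. As soon as a round produces an acceptable offer, take it as $u^{(j+1)}$.
\end{enumerate}
Procedures S and P are discarded at the end of an iteration, whereas G keeps its state.
\end{algo}

\section{Global convergence and uniform convergence speed}\label{sec:conv}

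\subsection{Convergence of the global procedure}\label{sec:convG}

\begin{lemma}\label{lem:G}
Under (A1), the offers $v$ of Procedure G satisfy $e(v)\to0$. Under (A1), (A2) and \eqref{eq:chi}, they satisfy $e(v)\le\chi^{-19}$ after $O(\kappa(\kappa+s\log\chi)\log\chi)$ steps.
\end{lemma}
\begin{proof}
Put $\kappa=\infty$ if (A2) fails. We show that level $i$ returns a point with $e\le\Delta/2$ if
\begin{equation}\label{eq:m}
e(\bar v)\le\Delta,\qquad m>s(\ell+i),\qquad m\ge\min\{\kappa,\,2^{i+3}R\}.
\end{equation}
On $\cS$ we use $\log(1+|v_k|/\mu)\le i+|v_k|/(2^i\mu)$, where $2^i\mu=R/(8m)$ and $\|v\|_1\le2R$. Outside $\cS$ we use \eqref{eq:gap}. This gives
\[
\Psi(v,\eta)\ge J(v)-\frac{e(v)}4-\frac\mu8(si+16m)\ge J(u^*)-\Delta\ge J(\bar v)-2\Delta.
\]
So the level performs all $m$ reweighting steps. By Lemma \ref{lem:rew} and $m>s\ell$, one of them has $\cV\cap\cS=\emptyset$.

At that step, $\ip\xi{u^*}\le\|u^*\|_1$. With $E:=\ip{Hd}{u^*-v}-B(u^*,v)$, we obtain
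\[
e(v)=\ip\xi{u^*-v}+E+\|v\|_1-\|u^*\|_1\le\sum_{k\in\cW}(|v_k|-\xi_kv_k)+E.
\]
Let $Q:=\sum_{\cW}D_kv_k^2$. Since $D_kv_k^2\le\min\{\mu,|v_k|\}$, inequality \eqref{eq:gap} gives $Q\le s\mu+2e(v)$. Furthermore,
\[
|v_k|-p_kv_k=|v_k|-\frac{v_k^2}{q_k}+\frac{D_kv_k^2}8\le\frac{\eta_k}2+\frac{D_kv_k^2}8,\qquad
\sum_{\cW}D_k|d_kv_k|\le\lambda\sqrt Q\le\frac Q8+\frac\mu{64}.
\]
Before the update, $\|\eta\|_1\le2(m-1)\mu$. Altogether $e(v)\le m\mu+Q/4+E$, and so
\[
e(v)\le2m\mu+s\mu/2+2E.
\]
Under (A2), we have $B(u^*,v)\ge\ip{H(u^*-v)}{u^*-v}/(2\kappa)$, hence $E\le\kappa\lambda^2/2$. In any case, $E\le3R\lambda\le R\sqrt\mu/2$. The last condition in \eqref{eq:m} thus gives $E\le m\mu/2$. Therefore $e(v)\le4m\mu=\Delta/2$, as claimed.

For fixed $I$ and large $m$, induction now shows that the first $I$ levels of the sweep reach $e\le2^{-I}R$. Since all levels are finite, the first assertion follows. For the second, take $I=\lceil20\log_2\chi\rceil$. Some $m=O(\kappa+s\log\chi)$ is then sufficient. Each sweep up to this one has $O(\log\chi)$ levels, since $s,\kappa\le\chi$. Summing the bound of Lemma \ref{lem:desc} over the powers of two completes the proof.
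\end{proof}

\subsection{Convergence of the local procedures}

In this subsection, Assumption \ref{ass} and \eqref{eq:chi} hold. We use the notation of Section \ref{sec:local} at a point $u$ with $0<r\le\chi^{-8}$. Since $F$ is $2$-Lipschitz, a point $v$ is acceptable if $\|v-u^*\|\le r/(2\chi)$.

\begin{lemma}\label{lem:eb}
We have $\|u-u^*\|\le\tau=\chi^2r$.
\end{lemma}
\begin{proof}
Split $d=d'+d''$ into its parts on and off $\cS$, and let $\|d\|\le\chi^{-2}$. By (A1) and (A3),
\[
\ip{\nabla^2g(u^*)d}d\ge\|d'\|^2/(2\chi)-\|d''\|^2.
\]
With \eqref{eq:gap} and Taylor's formula, we get
\[
e(u^*+d)\ge\frac{\|d'\|^2}{4\chi}-\frac{\|d''\|^2}2-\frac{\chi\|d\|^3}6+\frac{\|d''\|}2\ge\frac{\|d\|^2}{12\chi}.
\]
By convexity, $e(u^*+d)\ge\|d\|\min\{\|d\|,\chi^{-2}\}/(12\chi)$ for all $d$. For $d=u-F(u)-u^*$, inequality \eqref{eq:res} and $12\chi r<\chi^{-2}$ give $\|d\|\le12\chi r$. Hence $\|u-u^*\|\le(12\chi+1)r\le\tau$.
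\end{proof}

As $z$ is nonexpansive, it follows that $|\zeta_k-\zeta_k^*|\le\tau$ for all $k$. For $k\notin\cU$, this gives $u_k^*=0$. For $k\in\cU$, the number $z_k(u^*)$ has the sign $\sigma_k$ and modulus greater than $w_k/2$. Hence $\cU\subset\cS$ and $\nu\le s\le\chi$, and (A3) gives
\[
I/(2\chi)\preceq A\preceq I.
\]
Define $x_k^*:=\max\{\zeta_k^*,0\}$ and $y_k^*:=\max\{-\zeta_k^*,0\}$ for $k\in\cU$. From $F(u^*)=0$, we get $u^*=v(x^*)$ and $y_k^*=w_k+\sigma_k(\nabla g(u^*))_k$. Moreover, $y^*$ vanishes outside $\cN$, $|\zeta_k^*|\le2\tau$ on $\cN$, and
\begin{equation}\label{eq:lin}
\|y^*-y(x^*)\|\le\delta:=\tfrac12M\|u-u^*\|^2\le\tfrac12\chi^5r^2\le\tfrac12\chi^{-3}r.
\end{equation}

\begin{lemma}\label{lem:cmp}
Let $\cD\subset\cN$, and let $x^\circ,y^\circ$ arise from $x^*,y^*$ by setting the entries in $\cD$ to zero. If $\ip{x-x^\circ}{y(x)-y^\circ}\le0$, then
\begin{equation}\label{eq:cmp}
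\|v(x)-u^*\|\le3\chi\big(\delta+\|\zeta_{\cD}^*\|\big).
\end{equation}
In particular, \eqref{eq:cmp} holds for $x=x^{\cB}$ with the set of misclassified indices
\[
\cD=\{k\in\cB:\zeta_k^*<0\}\cup\{k\in\cU\setminus\cB:\zeta_k^*>0\}.
\]
If \eqref{eq:cmp} holds and $\|\zeta_{\cD}^*\|\le2\chi^{-3}r$, then $v(x)$ is acceptable.
\end{lemma}
\begin{proof}
We have $\|y^\circ-y(x^\circ)\|\le\delta+\sqrt2\|\zeta_{\cD}^*\|$. The hypothesis and $A\succeq I/(2\chi)$ give $\|x-x^\circ\|\le2\chi(\delta+\sqrt2\|\zeta_{\cD}^*\|)$. Adding $\|x^\circ-x^*\|\le\|\zeta_{\cD}^*\|$ yields \eqref{eq:cmp}. For $x=x^{\cB}$, the vector $x-x^\circ$ vanishes outside $\cB$, and $y(x)-y^\circ$ vanishes on $\cB$. The last claim follows from \eqref{eq:lin} and $7.5\chi^{-2}\le1/(2\chi)$.
\end{proof}

The Newton point can thus be rejected only because of the \emph{critical} indices
\[
\cT:=\{k\in\cN:|\zeta_k^*|\ge\chi^{-4}r\}.
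\]
Indeed, the remaining ones satisfy
\begin{equation}\label{eq:tail}
\|\zeta_{\cN\setminus\cT}^*\|\le\sqrt s\,\chi^{-4}r\le\chi^{-3}r.
\end{equation}
The algorithm does not know $\cT$, which may be much smaller than $\cN$. The next lemma shows that Procedure S nevertheless adapts to its size.

\begin{lemma}\label{lem:S}
If $\cT\ne\emptyset$, Procedure S makes an acceptable offer within $O(|\cT|^2\log\chi)$ linear systems.
\end{lemma}
\begin{proof}
It suffices to show that a run with $h\ge|\cT|$ succeeds. Suppose that none of its offers in step 1 is acceptable. Take $\cD=\cN\setminus\cT$ in Lemma \ref{lem:cmp}. By \eqref{eq:tail}, every solution of \eqref{eq:S} in the run satisfies $\ip{x-x^\circ}{y-y^\circ}>0$. Since $\ip xy=\ip{x^\circ}{y^\circ}=0$ and $y,y^\circ$ vanish outside $\cN$, this means
\begin{equation}\label{eq:cut}
\sum_{k\in\cT}(x_k^*y_k+y_k^*x_k)<0.
\end{equation}
In particular $\theta>0$. On $\cN$ we have $x_k=\theta X_k(1+\rho_k)$ and $y_k=\theta Y_k(1-\rho_k)$.

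Put $\alpha:=1/(8h)$, $\varsigma_k:=\operatorname{sgn}\zeta_k^*$ and
\[
\omega_k:=X_kY_k,\qquad W:=\sum_{k\in\cN}\omega_k,\qquad \Phi_k:=x_k^*Y_k+y_k^*X_k,\qquad \Phi:=\sum_{k\in\cT}\Phi_k.
\]
Then $\ip xy=0$ and \eqref{eq:cut} read
\begin{equation}\label{eq:two}
\sum_{k\in\cN}\omega_k\rho_k^2=W,\qquad \sum_{k\in\cT}\Phi_k\varsigma_k\rho_k>\Phi.
\end{equation}

Step 2 multiplies $\omega_k$ by $1+a_k^2+a_k^4$, which lies between $\exp(a_k^2)$ and $1+2\alpha^2\rho_k^2$. By \eqref{eq:two}, $W$ grows at most by the factor $1+2\alpha^2$. Let $Q_i$ be the value of $\sum_{\cT}a_k^2$ in the $i$th step. Initially $\omega_k=1$ and $W\le\chi$. After $t$ steps, we therefore have
\begin{equation}\label{eq:Q}
\sum_{i\le t}Q_i\le\sum_{k\in\cT}\log\omega_k\le h\log W\le h(\log\chi+2\alpha^2t).
\end{equation}

For $k\in\cT$, step 2 multiplies $\Phi_k$ by $1-\varsigma_ka_k+a_k^2$. If $a_k=\alpha\rho_k$ for all $k\in\cT$, then \eqref{eq:two} shows that $\Phi$ is multiplied by at most $1-\alpha+Q_i$. Otherwise $Q_i\ge1$, and $\Phi$ is multiplied by at most $3$. In both cases, the factor is at most $\exp(2Q_i-\alpha)$. Initially $\Phi\le2\tau s\le\chi^4r$. With \eqref{eq:Q} and $4h\alpha^2=\alpha/2$, we obtain after $t$ steps
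\[
\Phi\le\chi^{4+2h}\,r\,\exp\big(-t/(16h)\big).
\]
At the end of the run, $t\ge16h(2h+7)\log\chi$, so that $\Phi\le\chi^{-3}r$.

Now let $k\in\cT$ be misclassified by the final set $\cB$. If $\zeta_k^*>0$, then $Y_k\ge X_k$, and hence $Y_k\ge\sqrt{\omega_k}\ge1$. If $\zeta_k^*<0$, then likewise $X_k\ge1$. In both cases $|\zeta_k^*|\le\Phi_k$. Together with \eqref{eq:tail}, the misclassified margins have norm at most $2\chi^{-3}r$. By Lemma \ref{lem:cmp}, the final offer is acceptable.
\end{proof}

For large $\cT$, the classical short-step analysis gives a better bound. We use the following fact \cite[Theorem 4.1.14]{Nes}. If a standard self-concordant function with positive definite Hessian has Newton decrement $\lambda<1$ at a point, then the full Newton step stays in its domain, and the new decrement is at most $(\lambda/(1-\lambda))^2$. The functions $f_t$ are of this kind.

\begin{lemma}\label{lem:P}
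If $\nu\ge1$, Procedure P makes an acceptable offer within $O(\sqrt s\log\chi)$ linear systems.
\end{lemma}
\begin{proof}
At the starting point, $\|(x-x^*)_{\cN}\|\le\tau\sqrt\nu$. Since $y(x)$ and $y^*$ vanish on $\cU\setminus\cN$, we also have $\|(x-x^*)_{\cU\setminus\cN}\|\le2\chi(\tau\sqrt\nu+\delta)$. Hence
\[
\|y(x)\|\le\|y^*\|+\|x-x^*\|+\delta\le(4\chi+4)\tau\sqrt\nu\le\chi^3\tau/9.
\]
At this point $\nabla\beta=0$, and $\nabla^2\beta=2\tau^{-2}I$ on $\cN$. So the decrement is at most $t\tau\|y(x)\|\le1/9$.

Let $t'=(1+\alpha)t$ with $\alpha=1/(8\sqrt\nu)$. Then $\nabla f_{t'}=(1+\alpha)\nabla f_t-\alpha\nabla\beta$. Moreover, $\nabla^2f_{t'}\succeq\nabla^2f_t\succeq\nabla^2\beta$ and $\ip{\nabla\beta}d^2\le\nu\ip{\nabla^2\beta\,d}d$ for all $d$. A decrement of at most $1/9$ thus grows to at most $1/4$, and the Newton step reduces it to at most $1/9$ again.

Consider a Newton step $x^+=x+d$ for $f_t$, and put $\bar x_k:=2\tau-x_k$. The Newton equation says that $y(x^+)$ vanishes outside $\cN$ and that
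\[
t\,y_k(x^+)=\frac{1-d_k/x_k}{x_k}-\frac{1+d_k/\bar x_k}{\bar x_k}\qquad(k\in\cN).
\]
Both fractions are positive, because the decrement is at most $1/4$. Since $0\le x_k^*\le2\tau$ on $\cN$,
\[
t\ip{y(x^+)}{x^+-x^*}\le\sum_{k\in\cN}\Big(2-\frac{d_k^2}{x_k^2}-\frac{d_k^2}{\bar x_k^2}\Big)\le2\chi.
\]
Also $\ip{y^*}{x^+-x^*}=\ip{y^*}{x^+}\ge0$. With \eqref{eq:lin}, we obtain
\[
\|x^+-x^*\|^2/(2\chi)-\delta\|x^+-x^*\|\le2\chi/t,
\]
and thus $\|x^+-x^*\|\le2\chi\delta+2\chi/\sqrt t$. This is at most $r/(2\chi)$ once $t\ge\chi^8r^{-2}$, which takes $O(\sqrt\nu\log\chi)$ steps.
\end{proof}

\subsection{Convergence of the hybrid method}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $u^{(j)}$ be the iterates of Algorithm \ref{alg}.
\begin{enumerate}[label=(\roman*)]
\item Assume (A1). Then every iteration is finite. Either the algorithm stops at a minimizer, or $F(u^{(j)})\to0$, the iterates are relatively compact in $\ell_2$, and all their accumulation points are minimizers.
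\item Assume (A1)--(A3) and \eqref{eq:chi}. With at most $8s+9$ exceptions, each iteration consists of a single full semismooth Newton step and satisfies
\begin{equation}\label{eq:quad}
\|u^{(j+1)}-u^*\|\le3\chi M\,\|u^{(j)}-u^*\|^2.
\end{equation}
The exceptional iterations together use at most
\[
N=O\big((s^{5/4}+\kappa s\log\chi+\kappa^2)\log\chi\big)
\]
linear systems. For every integer $p\ge0$, the iterate reached after $N+p$ linear systems satisfies
\[
\|u-u^*\|\le\chi^{-2^p}.
\]
\item If in (ii) the functional $g$ is quadratic, the algorithm stops at $u^*$ after $O(s^{5/4}\log\chi+(s+1)\log^2\chi)$ linear systems.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $r_j:=\|F(u^{(j)})\|$, so that $r_{j+1}\le r_j/\chi$.

(i) By Lemma \ref{lem:G} and \eqref{eq:res}, the offers of Procedure G eventually become acceptable. So every iteration ends, and $r_j\to0$. For $v^{(j)}:=u^{(j)}-F(u^{(j)})$, inequality \eqref{eq:res} and $\|\cdot\|\le J$ give
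\[
e(v^{(j)})\le r_j\big(e(v^{(j)})+2J(u^*)\big).
\]
Hence $e(v^{(j)})\to0$. The sequence $v^{(j)}$ is therefore bounded, and by \eqref{eq:gap} its part outside the finite set $\cS$ tends to zero. This gives relative compactness, and the last claim follows from the continuity of $F$.

(ii) We distinguish four kinds of iterations. The first three are the exceptional ones. If $r_j\le\chi^{-8}$, let $\cT_j$ and $\delta_j$ denote $\cT$ and $\delta$ at $u^{(j)}$, and let $\cD_j$ be the set of indices misclassified by the Newton step.

\emph{Iterations with $r_j>\chi^{-8}$.} There are at most $9$ of them, because $r_0^2\le2R\le\chi$. Once Procedure G has reached $e\le\chi^{-19}$, its offers have residual at most $\chi^{-9}$ and are acceptable in any such iteration. Each round advances G by one step and uses at most three systems. By Lemma \ref{lem:G}, these iterations cost $O(\kappa(\kappa+s\log\chi)\log\chi)$ systems in total.

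\emph{Iterations with $r_j\le\chi^{-8}$ and $\cT_j\ne\emptyset$.} If $k\in\cT_j$, then $k\in\cS$ and
\[
\chi^{-4}r_j\le|\zeta_k^*|\le2\chi^2r_j.
\]
For a fixed $k$, this holds for at most $7$ values of $j$. Hence $\sum_j|\cT_j|\le7s$, and there are at most $7s$ such iterations. By Lemmas \ref{lem:S} and \ref{lem:P}, iteration $j$ costs $O(\min\{|\cT_j|^2,\sqrt s\}\log\chi)$ systems. Bounding the minimum by the geometric mean, we get
\[
\sum_j\min\{|\cT_j|^2,\sqrt s\}\le s^{1/4}\sum_j|\cT_j|\le7s^{5/4}.
\]

In all remaining iterations, $r_j\le\chi^{-8}$ and $\cT_j=\emptyset$. By Lemma \ref{lem:cmp} and \eqref{eq:tail}, the Newton point is accepted at the cost of one system, and
\begin{equation}\label{eq:step}
r_{j+1}\le2\|u^{(j+1)}-u^*\|\le6\chi\big(\delta_j+\|\zeta_{\cD_j}^*\|\big).
\end{equation}

\emph{Remaining iterations with $\|\zeta_{\cD_j}^*\|>\delta_j$.} Let $k\in\cD_j$ maximize $|\zeta_k^*|$. By \eqref{eq:step} and $k\notin\cT_j$,
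\[
r_{j+1}\le12\chi\sqrt s\,|\zeta_k^*|\le\chi^3|\zeta_k^*|<r_j.
\]
The intervals $[r_{j+1},r_j)$ are disjoint, so each $k\in\cS$ arises in this way at most once. There are at most $s$ such iterations.

\emph{Remaining iterations with $\|\zeta_{\cD_j}^*\|\le\delta_j$.} Here \eqref{eq:step} and \eqref{eq:lin} give \eqref{eq:quad}, as well as $\chi^7r_{j+1}\le(\chi^7r_j)^2$.

This proves the bounds on the number and the cost of the exceptions. After $N+p$ systems, either the algorithm has stopped, or all iterations of the first kind and at least $p$ of the fourth kind are complete. The quantity $\chi^7r_j$ is at most $1/\chi$ after the iterations of the first kind. It never increases, and it is at least squared in each iteration of the fourth kind. So the current residual is at most $\chi^{-7}\chi^{-2^p}$, and Lemma \ref{lem:eb} gives the error bound. Its proof also shows that $u^*$ is the only minimizer, so the algorithm can stop only there.

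(iii) Take $\kappa=1$ and $M=0$. By \eqref{eq:quad}, the first iteration that is not exceptional ends at $u^*$.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

In both examples, $w_k=1$, $u^{(0)}=0$ and $g(u)=\frac12\ip{Hu-b}{H^{-1}(Hu-b)}$ with a positive definite matrix $H$. The hypotheses of \cite{HR}, including strict complementarity, are satisfied.

\subsection{Comparison with the damped methods}

Let $n\ge3$ and $H=(\min\{k,l\})_{k,l\le n}$, the normal matrix of discrete integration. Let $b_1=3$ and $b_k=2-1/k$ for $k\ge2$. At $u^*=(2,0,\dots,0)$, the gradient is $(-1,\frac12,\frac13,\dots,\frac1n)$. So $u^*$ is the minimizer and $s=1$. Since $\|H\|\le n^2$, $H_{11}=1$ and $g(0)\le6$, the normalized problem satisfies \eqref{eq:chi} with $\chi=48n^2$. By Theorem \ref{th:main}, Algorithm \ref{alg} finds $u^*$ with $O(\log^2n)$ linear systems.

In contrast, the methods \texttt{BSSN}, \texttt{modBSSN} and \texttt{hybridBSSN} of \cite{HR} need at least $n-1$ iterations, for every $\gamma>0$ and all stepsizes $t_j\in(0,1]$. To see this, put $a^{(j)}:=\nabla g(u^{(j)})+(1,\dots,1)$ and $\pi_j:=\prod_{i<j}(1-t_i)$. We claim that
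\[
a_k^{(j)}=\pi_ja_k^{(0)}\qquad\text{for }k\ge j+2.
\]
This is clear for $j=0$. The matrix $H^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. As $a_k^{(0)}=1/k-1<0$ for $k\ge2$, we have $(H^{-1}a^{(0)})_k<0$ for $k\ge3$. If the claim holds for $j$, then $u^{(j)}=H^{-1}(a^{(j)}-a^{(0)})$ gives, for $k\ge j+3$,
\[
u_k^{(j)}=(\pi_j-1)(H^{-1}a^{(0)})_k\ge0\ge\gamma a_k^{(j)},
\]
and at least one of the two inequalities is strict. So $k$ belongs to both active sets $\mathcal A^+$ and $\overline{\mathcal A^+}$ of \cite{HR}. The $k$th Newton equation is then $(Hd^{(j)})_k=-a_k^{(j)}$, which proves the claim for $j+1$. Consequently $(\nabla g(u^{(j)}))_n\le-1$, and hence $u^{(j)}\ne u^*$, for all $j\le n-2$.

\subsection{Dependence on the sparsity}

We adapt the usual chain construction \cite{Nes}. Let $n=s$, $H=\frac14\operatorname{tridiag}(-1,2,-1)$ and $b=((s+1)^2,0,\dots,0)$. The minimizer is
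\[
u_k^*=2(s+1-k)(2s+2-k)\ge1,
\]
and \eqref{eq:chi} holds with $\chi=16(s+1)^4$.

Consider any method in which a step involves only indices where an earlier trial point or its gradient is nonzero. The methods of \cite{HR} are of this kind, and so is Algorithm \ref{alg} with each linear system counted as a step. After $j$ steps, all trial points are supported in $\{1,\dots,j\}$. The error is therefore at least $1$ as long as $j<s$. For this class of methods, the exponent $5/4$ in Theorem \ref{th:main} cannot be replaced by a number below $1$.

\section{Conclusion}

We have replaced the global and eventually quadratic convergence proved in \cite{HR} by one explicit estimate, valid in $\ell_2$ and under weaker hypotheses. Each nearly active index can disturb only a bounded number of Newton steps. The total cost of these disturbances is independent of the target accuracy and of the margins.

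The result counts linear systems in exact arithmetic. The systems of Procedure G can have more than $s$ unknowns, the constants have not been optimized, and we make no claim about practical running times. Whether the exponent $5/4$ can be lowered to $1$ remains open.

\end{document}
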